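# The bootstrap in Mallows distance, with a characterisation of when the Bickel–Freedman bound is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a non-degenerate distribution on the line with finite variance. The Mallows distance between the bootstrap and true laws of the normalised sample mean is at most that between the empirical distribution and $F$. Samworth and Johnson asked when these two distances have the same stochastic order. We show that there are exactly two cases. In the first, the Bobkov–Ledoux functional of $F$ is finite, which forces sub-Gaussian tails. In the second, the tail second moment $V$ of the standardised law is positive and satisfies $V(xV(x))=O(V(x))$, which forces every moment of order above two to be infinite. The ratio of the distances tends to one if and only if $V$ is positive and $V(xV(x))\sim V(x)$. We give explicit examples with every limiting ratio in $[0,1]$. We also show that the bound can be asymptotically attained along a subsequence under any tail bound of larger order than $x^{-4}\log x$, but not under this one.

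**Running Title:** Sharpness of the bootstrap bound

**Keywords:** Bootstrap, hazard function, heavy tails, Mallows distance, slow variation, Wasserstein distance.

**Mathematics Subject Classification:** Primary 62E20; Secondary 62F40; 60F05.

## 1 Introduction

One of the shortest proofs that the bootstrap works for a sample mean uses a metric under which normalised summation is a contraction.

**Definition 1.** *For distribution functions $G$ and $G'$ with finite second moments, the Mallows distance $d_2(G,G')$ is the least value of $\{\mathbb E(Y-Y')^2\}^{1/2}$ over couplings of $Y\sim G$ and $Y'\sim G'$. Equivalently, it is the $L_2(0,1)$ distance between their quantile functions.*

Write $H_n(G)$ for the law of $n^{-1/2}\sum_{i=1}^n(Y_i-\mathbb EY_i)$, where the $Y_i$ are independent with distribution $G$. Coupling the summands in pairs gives

$$d_2^2\big(H_n(G),H_n(G')\big)\le d_2^2(G,G')-(\mathbb EY-\mathbb EY')^2 \tag{1.1}$$

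(Bickel and Freedman, 1981). If $\hat F_n$ is the empirical distribution of a sample $X_1,\dots,X_n$ from $F$, then $H_n(\hat F_n)$ is the bootstrap estimator of $H_n(F)$, and

$$B_n:=d_2\big(H_n(\hat F_n),H_n(F)\big)\le d_2(\hat F_n,F)=:D_n. \tag{1.2}$$

Samworth and Johnson (2005) found four limiting regimes for $D_n$, governed by a two-sided hazard function $h$. They used (1.2) to transfer their rates to the bootstrap, and closed by asking when its two sides have the same stochastic order. We answer this question for every non-degenerate $F$ with finite variance.

The closest earlier result is in Samworth and Johnson (2004). They bounded $B_n$ below by the error in the sample standard deviation, and deduced that the orders agree for a continuous positive density on a compact interval. Much has since been learned about $D_n$; see del Barrio, Giné and Utzet (2005), Berthet and Fort (2020) and the survey of del Barrio et al. (2025). In particular, Bobkov and Ledoux (2019) identified a functional $J(F)$ whose finiteness is equivalent to $\mathbb ED_n^2=O(n^{-1})$. On the other side of (1.2), the normal approximation bound of Rio (2009) gives $B_n=O_p(n^{-1/2})$ when the fourth moment is finite. These facts might suggest that the orders agree only when $J(F)<\infty$, but there is a second case.

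Put $\rho_n=B_n/D_n$. Our results are as follows.

1. Theorem 1 gives necessary and sufficient conditions for $\rho_n$ to be bounded away from zero in probability, and for it to converge to one. No smoothness is assumed.

2. Theorem 4 replaces (1.2) by an asymptotic identity. Whenever $J(F)=\infty$, we have $B_n=\tau_n+o_p(D_n)$. The non-random number $\tau_n$ measures how far a single observation protrudes from the range typically occupied by the whole sum.

3. Corollary 6 locates the transition for smooth populations with $J(F)=\infty$. Suppose that $(\log|x|)^{1/2}\{|x|h(x)-2\}$ has a limit in each unbounded tail, the smaller limit being $\kappa\in[0,\infty]$. Then $\rho_n\to e^{-\kappa^2/2}$ in probability.

4. Theorem 7 shows that $x^{-4}\log x$ is the exact tail bound which forces $\rho_n\to0$ when $J(F)=\infty$. Under any bound of larger order, there is a population for which $\rho_n\to1$ along a subsequence.

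The first two results are in Section 2 and the last two in Section 3. Section 4 includes a lower bound for estimators other than the bootstrap.

## 2 Asymptotic results for the bootstrap

Throughout, $F$ is non-degenerate with finite variance, $X\sim F$, $Q=F^{-1}$ and $\hat Q=\hat F_n^{-1}$. Since $\rho_n$ is affine invariant, we take $\mathbb EX=0$ and $\mathbb EX^2=1$. We set $\rho_n=0$ when $D_n=0$, an event whose probability tends to zero because $D_n\ge|\bar X_n|$.

**Definition 2.** *The tail second moment of $F$ is $V(x)=\mathbb E(X^2\mathbb 1_{\{|X|>x\}})$, and we write $v_n=V(n^{1/2})$. The Bobkov–Ledoux functional is*

$$J(F)=\int_0^1p(1-p)Q'(p)^2\,dp$$

*if $Q$ is locally absolutely continuous on $(0,1)$, and $J(F)=\infty$ otherwise.*

If $F$ has a positive continuous density $f$ on the interval that carries it, its two-sided hazard function is $h=f/\min(F,1-F)$. Then $\frac12\int1/h\le J(F)\le\int1/h$, so the first condition below extends condition (A4) of Samworth and Johnson (2005).

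**(B1):** $J(F)<\infty$;

**(B2):** $V$ is everywhere positive and $V(xV(x))=O(V(x))$ as $x\to\infty$;

**(B3):** $V$ is everywhere positive and $V(xV(x))\sim V(x)$ as $x\to\infty$.

Conditions like (B3) are familiar in the theory of slow variation (Bojanić and Seneta, 1971).

**Theorem 1.** *Let $F$ have mean zero and variance one.*

*(i) $D_n=O_p(B_n)$ if and only if (B1) or (B2) holds.*

*(ii) $\rho_n\xrightarrow{p}1$ if and only if (B3) holds.*

Table 1 illustrates this theorem and the results of Section 3.

| Distribution | (B1) | (B2) | Behaviour of $\rho_n$ in probability |
|---|---|---|---|
| Uniform; Weibull with shape $>2$ | ✓ | × | bounded away from $0$ |
| Finitely supported | × | × | $\to0$ |
| Normal; lognormal; Weibull with shape $\le2$ | × | × | $\to0$ |
| Pareto with index $>2$ | × | × | $\to0$ |
| $F_\beta$, $1/2<\beta<1$ | × | × | $\to0$ |
| $F_\beta$, $\beta=1/2$ | × | ✓ | $\to e^{-1/8}$ |
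| $F_\beta$, $0<\beta<1/2$ | × | ✓ | $\to1$ |

Table 1: Sharpness of (1.2). Before standardisation, $1-F_\beta(x)=x^{-2}\exp\{-(\log x)^\beta\}$ for $x>1$.

We write $\|\cdot\|$ for the $L_2$ norm of a random variable or of a function on $(0,1)$, and $x^{[y]}=\max\{-y,\min(x,y)\}$. The distance $d_2$ between random variables means that between their laws. Constants $C$ may change from line to line. For any 1-Lipschitz function $g$, the triangle inequality gives

$$d_2(Y,Y')\ge\big|\,\|g(Y)\|-\|g(Y')\|\,\big|. \tag{2.1}$$

Let $M_n=\max_i|X_i|$. Taking $g(x)=(|x|-M_n)_+$, conditionally on the sample, we obtain

$$D_n^2\ge(1-M_n/y)_+^2\,V(y),\qquad y>0. \tag{2.2}$$

Finite variance implies $M_n=o_p(n^{1/2})$, and hence

$$v_n\le\{1+o_p(1)\}D_n^2. \tag{2.3}$$

### 2.1 Light tails: both sides of order $n^{-1/2}$

The first case combines known results.

**Proposition 2.** *Under (B1), $X$ has sub-Gaussian tails and $D_n=O_p(B_n)$, but no subsequence of $(\rho_n)$ converges to one in probability.*

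*Proof.* Theorem 5.1 of Bobkov and Ledoux (2019), written in terms of $Q$, states that

$$\mathbb ED_n^2\le2J(F)/(n+1). \tag{2.4}$$

By Cauchy–Schwarz, $|Q(p)-Q(1/2)|^2\le J(F)\,|\log\{p/(1-p)\}|$, which gives the tail bound. Also $X^2$ is non-degenerate, since $Q$ is continuous and non-constant. Thus, if $\hat\sigma_n^2$ is the variance of $\hat F_n$, then $n^{1/2}(\hat\sigma_n-1)$ has a non-degenerate normal limit. As in Samworth and Johnson (2004), (2.1) gives $B_n\ge|\hat\sigma_n-1|$, so $D_n=O_p(B_n)$.

Finally, $\rho_n^2\le1-\bar X_n^2/D_n^2$ by (1.1). The subtracted term is bounded away from zero in probability, by (2.4) and the central limit theorem. □

When (B1) fails, we need divergence of $nD_n^2$ in probability, which is stronger than divergence of its mean.

**Lemma 3.** *If $J(F)=\infty$, then $nD_n^2\xrightarrow{p}\infty$.*

*Proof.* We begin with the linearisation of a trimmed mean (cf. Stigler, 1973). Let $0<l<r<1$ be continuity points of $Q$, and let $c$ be the projection onto $[l,r]$. Then

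$$\int_l^r(\hat Q-Q)\,dp=\int_{\mathbb R}\{c(F)-c(\hat F_n)\}\,dx=\int_{Q(l)}^{Q(r)}(F-\hat F_n)\,dx+o_p(n^{-1/2}).$$

Indeed, the error in the integrand is at most $\sup|\hat F_n-F|=O_p(n^{-1/2})$. It vanishes unless $F(x)$ is within this distance of $l$ or $r$, and the length of that set of $x$ is $o_p(1)$. The last integral is the centred average of the projections of the $X_i$ onto $[Q(l),Q(r)]$, each of which has variance at least $l(1-r)\{Q(r)-Q(l)\}^2$.

Now take finitely many non-overlapping intervals $[l_j,r_j]$ of this kind. By Cauchy–Schwarz, $nD_n^2$ is at least the squared length of the vector with entries $\{n/(r_j-l_j)\}^{1/2}\int_{l_j}^{r_j}(\hat Q-Q)$. This vector has a centred normal limit whose covariance $\Sigma$ satisfies

$$\operatorname{tr}\Sigma\ge\sum_jl_j(1-r_j)\frac{\{Q(r_j)-Q(l_j)\}^2}{r_j-l_j}. \tag{2.5}$$

Therefore

$$\limsup_{n\to\infty}\mathbb Ee^{-nD_n^2}\le\det(I+2\Sigma)^{-1/2}\le(1+2\operatorname{tr}\Sigma)^{-1/2},$$

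and it suffices to show that the sums in (2.5) are unbounded. Suppose they were bounded by $m$. Shrinking a single interval shows that $Q$ has no jumps, and Cauchy–Schwarz then shows that $Q$ is locally absolutely continuous. Fatou's lemma along dyadic partitions gives $J(F)\le m$, a contradiction. □

### 2.2 All other populations: a sharp form of the bound

For $n$ so large that $v_n<1/2$, let $I_n$ be the closed interval between the $v_n$- and $(1-v_n)$-quantiles of $X_1+\dots+X_n$. If $v_n=0$, take $I_n=\mathbb R$. Define

$$\tau_n^2=\mathbb E\{\operatorname{dist}(X,I_n)^2\}.$$

**Theorem 4.** *Let $F$ have mean zero and variance one, and suppose that $J(F)=\infty$. Then*

$$B_n=\tau_n+o_p(D_n). \tag{2.6}$$

*Moreover, $\tau_n^2\le v_n$ for large $n$, and if $V$ is everywhere positive, then*

$$\tau_n^2\ge\{1-o(1)\}\,V\big(n^{1/2}\log^2v_n\big). \tag{2.7}$$

The proof is given in the Appendix. The theorem says that summation removes all but a vanishing fraction of the discrepancy between $\hat F_n$ and $F$ on the scale of the data. What survives comes from values much larger than $n^{1/2}$, which the sample almost never contains.

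### 2.3 Variance barely finite: the same order again

Suppose that $V$ is everywhere positive, and let $x_n=\inf\{x>0:nV(x)\le x^2\}$. Then $x_n\to\infty$ and $x_n=o(n^{1/2})$. Since $V$ is right-continuous,

$$nV(x_n)\le x_n^2,\qquad nV(x)>x^2\quad\text{for }0<x<x_n. \tag{2.8}$$

For $L\ge1$, it follows that

$$\mathbb P(M_n>Lx_n)\le nV(x_n)/(Lx_n)^2\le L^{-2}. \tag{2.9}$$

By (2.2), the unobserved tail therefore contributes to $D_n$ from about $x_n$ onwards, whereas it contributes to $\tau_n$ only beyond $n^{1/2}$. Condition (B2) is what makes these contributions comparable.

**Lemma 5.** *(i) For an absolute constant $C$ and all $y>0$, we have $\mathbb ED_n^2\le C\{yn^{-1/2}+V(y)\}$.*

*(ii) If $V$ is positive and slowly varying, then $x_n^2\sim nV(x_n)$ and $D_n^2/V(x_n)\xrightarrow{p}1$.*

*(iii) Under (B2), there is a constant $C$ such that $V(x)\ge\exp\{-C(\log x)^{1/2}\}$ for large $x$. In particular, $\mathbb E|X|^r=\infty$ for every $r>2$, and $J(F)=\infty$.*

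*Proof.* We have

$$D_n\le\|\hat Q^{[y]}-Q^{[y]}\|+V(y)^{1/2}+\|\hat Q-\hat Q^{[y]}\|. \tag{2.10}$$

The last term has mean square at most $V(y)$, and vanishes if $M_n\le y$. For the first term we use the standard inequality $(s-t)^2\le4\big|\int_s^t|x|\,dx\big|$. Fubini's theorem and the binomial variance formula give

$$\mathbb E\|\hat Q^{[y]}-Q^{[y]}\|^2\le4\int_{-y}^y|x|\,\mathbb E|\hat F_n(x)-F(x)|\,dx\le\frac8{n^{1/2}}\int_0^yV(x)^{1/2}\,dx. \tag{2.11}$$

As $V\le1$, this proves (i).

In (ii), the first assertion follows from (2.8). For every $L>1$,

$$x^2\mathbb P(|X|>x)\le V(x)-V(Lx)+L^{-2}V(Lx),$$

so $x^2\mathbb P(|X|>x)=o(V(x))$ and $M_n=o_p(x_n)$. The lower bound on $D_n^2$ now follows from (2.2). For the upper bound, put $y=\epsilon x_n$ in (2.10). By Karamata's theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.5.11), the right-hand side of (2.11) is asymptotic to $8\epsilon V(x_n)$. Since $\epsilon>0$ is arbitrary, (ii) follows.

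For (iii), let $\ell(t)=-\log V(e^t)$ and $t'=t-\ell(t)$. There are $t_0$ and $C$ such that $\ell(t)\ge1$ and $\ell(t)-\ell(t')\le C$ for $t\ge t_0$. Hence $\ell(t)^2-\ell(t')^2\le2C(t-t')$. Iterate the map $t\mapsto t'$ down to the last point not below $t_0$, at which $\ell\le\ell(t_0)+C$. Summing gives

$$\ell(t)^2\le2C(t-t_0)+\{\ell(t_0)+C\}^2.$$

This proves the bound on $V$, and so the assertion about moments. Proposition 2 then shows that $J(F)=\infty$. □

*Proof of Theorem 1.* By Proposition 2 and Lemma 5(iii), we may assume that $J(F)=\infty$. Theorem 4 then gives

$$\rho_n=\tau_n/D_n+o_p(1). \tag{2.12}$$

1\. *Sufficiency.* Assume (B2). Lemma 5(i) with $y=n^{1/2}v_n$ gives $D_n^2=O_p(v_n)$. Next put $z=n^{1/2}/v_n$. Since $zV(z)\le n^{1/2}$,

$$v_n\le V(zV(z))=O(V(z)).$$

Also $\tau_n^2\ge\{1-o(1)\}V(z)$ by (2.7). Thus $D_n=O_p(\tau_n)$, and (2.12) gives $D_n=O_p(B_n)$.

Under (B3), the same argument gives $\tau_n^2\sim v_n$. Moreover, $V$ is slowly varying, because eventually $V(x)\le V(x/2)\le V(xV(x))$. By (2.8), $n^{1/2}v_n\le x_n\le n^{1/2}$ for large $n$, so $V(x_n)\sim v_n$. Lemma 5(ii) and (2.12) now give $\rho_n\xrightarrow{p}1$.

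2\. *Necessity in (i).* If $D_n=O_p(B_n)$, then (2.12) and $\tau_n^2\le v_n$ show that $V$ is everywhere positive and $D_n^2=O_p(v_n)$. By (2.2) and (2.9), $D_n^2\ge V(4x_n)/4$ with probability at least $3/4$. Hence

$$V(4x_n)\le Cv_n. \tag{2.13}$$

For large $x$, take $n=\lceil x^2\rceil$. Then $4x_n\le x/2$, so (2.13) gives $V(x/2)\le CV(x)$. After enlarging $C$, this holds for all $x>0$. Multiplying the argument of $V$ by a constant therefore changes its value by at most a constant factor.

By (2.8) and (2.13), we now have $x_n^2<4nV(x_n/2)\le Cnv_n$. Thus $z=xV(x)^{1/2}$ satisfies $x_n\le Cz$. It follows that $z\to\infty$ and, by (2.13), that $V(z)\le CV(x)$. Applying this last inequality a second time, with $z$ in place of $x$, gives

$$V\big(zV(z)^{1/2}\big)\le CV(x).$$

Since $zV(z)^{1/2}\le CxV(x)$, we obtain (B2).

3\. *Necessity in (ii).* If $\rho_n\xrightarrow{p}1$, then $D_n^2\le\{1+o_p(1)\}v_n$. By (2.2) and (2.9), for each $L>2$,

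$$\limsup_{n\to\infty}V(Lx_n)/v_n\le(1-2/L)^{-2}.$$

As $x_n=o(n^{1/2})$ and $L$ is arbitrary, $V(x/2)\sim V(x)$, so $V$ is slowly varying. The same display then gives $V(x_n)\sim v_n$, and Lemma 5(ii) gives $x_n^2\sim nv_n$. Hence $V(xV(x)^{1/2})\sim V(x)$. Applying this twice, as in step 2, yields (B3). □

## 3 Application to hazard functions and tail bounds

For smooth populations, the limit of $\rho_n$ can be read from the hazard function.

**Corollary 6.** *Let $F$ have finite variance and a positive continuous density on the interval $(a,b)$ that carries it, and suppose that $\int_a^b1/h=\infty$. Assume that*

$$(\log|x|)^{1/2}\{|x|h(x)-2\}$$

*has a limit in $[0,\infty]$ at each infinite endpoint, and assign the value $\infty$ to a finite endpoint. If $\kappa$ is the smaller of the two values, then*

$$\rho_n\xrightarrow{p}e^{-\kappa^2/2}.$$

*Proof.* Standardisation does not alter $\kappa$. If the support is bounded, then $\tau_n=0$ for large $n$ and Theorem 4 applies. Otherwise let $\psi_\pm(t)=e^{2t}\mathbb P(\pm X>e^t)$ and $\psi=\psi_++\psi_-$, so that

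$$V(e^t)=\psi(t)+2\int_t^\infty\psi(s)\,ds.$$

In an unbounded tail, $-(\log\psi_\pm)'(t)=e^th(\pm e^t)-2$ for large $t$. Let $\psi_0$ be the sum of those $\psi_\pm$ whose endpoint has value $\kappa$. Then $\psi\sim\psi_0$ and $-t^{1/2}(\log\psi_0)'(t)\to\kappa$.

Put $\lambda(t)=-\log\int_t^\infty\psi_0$. For fixed $k>0$, compare $\psi_0(s)/\psi_0(t)$ with $\exp\{-2k(s^{1/2}-t^{1/2})\}$, whose integral over $s>t$ is $t^{1/2}/k+1/(2k^2)$. Letting $k$ approach $\kappa$ from each available side gives

$$t^{1/2}\lambda'(t)\to\kappa. \tag{3.1}$$

Write $t_n=\log x_n$. If $\kappa<\infty$, then $V(e^t)\sim2e^{-\lambda(t)}$ and $\lambda(t)=\{2\kappa+o(1)\}t^{1/2}$. Thus $V$ is slowly varying, and (2.7) and (3.1) give $\tau_n^2\sim v_n$. By Lemma 5(ii),

$$\log n^{1/2}=t_n+\tfrac12\lambda(t_n)+O(1)=t_n+\{\kappa+o(1)\}t_n^{1/2}.$$

Hence $v_n/V(x_n)\to e^{-\kappa^2}$ by (3.1). The result follows from Lemma 5(ii) and (2.12).

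If $\kappa=\infty$, then $2e^{-\lambda(t)}=\mathbb E(X^2-e^{2t})_+$, so $2e^{-\lambda(t)}\le V(e^t)\le4e^{-\lambda(t-1)}$. From (2.8) and (3.1), for large $n$,

$$\log n^{1/2}\ge t_n+\tfrac12\lambda(t_n-2)-O(1)\ge t_n+t_n^{1/2}.$$

Another use of (3.1) gives $v_n/V(2Lx_n)\to0$ for each $L\ge1$. By (2.2) and (2.9), $v_n=o_p(D_n^2)$, and so $\rho_n\xrightarrow{p}0$. □

The distributions with $1-F(x)=x^{-2}\exp\{-2\kappa(\log x)^{1/2}\}$ for $x>1$ and $0<\kappa<\infty$ therefore realise every limit in $(0,1)$. On the other hand, $\kappa=\infty$ if each unbounded tail satisfies $h\to\infty$, or $(1/h)'\to0$, or $|x|h(x)\to\alpha>2$. These are the tail hypotheses of the four regimes of Samworth and Johnson (2005). Among such populations, (1.2) has the correct order precisely in their first regime.

Without regularity of the tails, the bound can be attained by much lighter-tailed populations, though only along a subsequence.

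**Theorem 7.** *(i) If $J(F)=\infty$ and $\mathbb P(|X|>x)=O(x^{-4}\log x)$, then $\rho_n\xrightarrow{p}0$.*

*(ii) Let $\omega$ be a positive function with $\omega(x)\to\infty$. There is a symmetric $F$, with finite variance and a positive continuously differentiable density on $\mathbb R$, such that $\mathbb P(|X|>x)=O(\omega(x)x^{-4}\log x)$ and $\rho_n\xrightarrow{p}1$ along a subsequence.*

*Proof.* In (i), $V(x)=O(x^{-2}\log x)$, so $v_n=O(n^{-1}\log n)$. The third moment is finite, and the Berry–Esseen theorem shows that $I_n$ contains $[-c(n\log n)^{1/2},c(n\log n)^{1/2}]$ for some $c>0$ and all large $n$. Hence $\tau_n^2\le V(c(n\log n)^{1/2})=O(n^{-1})$. Lemma 3 and Theorem 4 complete the proof of (i).

In (ii) we do not normalise the variance. Let $Y$ have density proportional to $(1-x^2)_+^2$.

1\. *Adding one component.* Let $G$ be symmetric and supported on $[-b,b]$, with $J(G)<\infty$. Fix $L>9b^2$, let $y\to\infty$, and set

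$$\pi=\frac{L^2\log y}{y^4},\qquad w=\pi y^2,\qquad n=\Big\lceil\frac{y^2}{L\log y}\Big\rceil.$$

Then $nw\to L$ and $n\pi\to0$. Let $F$ be the mixture of $G$ and the law of $yY$ with weights $1-\pi$ and $\pi$. Coupling the common component gives $d_2^2(F,G)\le\{1+o(1)\}w\|Y\|^2$.

Apply (2.1) with $g(x)=(|x|-3b(\log y)^{1/2})_+$. By Hoeffding's inequality, $\int g^2\,dH_n(G)=O(y^{-9/2})=o(w)$. For $H_n(F)$, retain only the event that exactly one summand comes from the new component, and remove the other summands by Jensen's inequality. This gives

$$\int g^2\,dH_n(F)\ge n\pi(1-\pi)^{n-1}\,\mathbb Eg^2(yY/n^{1/2})\sim w\,\|(|Y|-3bL^{-1/2})_+\|^2.$$

With probability tending to one, the sample from $F$ coincides with a coupled sample from $G$, whose empirical distribution we call $\hat G_n$. Put $\delta=w^{-1/2}d_2(\hat G_n,G)$. On this event, (1.1) and the triangle inequality give

$$\rho_n\ge\frac{\|(|Y|-3bL^{-1/2})_+\|-\delta-o(1)}{\|Y\|+\delta+o(1)}.$$

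By (2.4), $\limsup\mathbb E\delta^2\le2J(G)/L$. Thus, for any $\epsilon>0$, we can fix $L$ so that $\mathbb P(\rho_n>1-\epsilon)>1-\epsilon$ for all large $y$.

2\. *Iteration.* Let $F_0$ be the law of $Y$. Obtain $F_k$ from $F_{k-1}$ by step 1 with $\epsilon=1/(k+1)$, and call the parameters $L_k,y_k,\pi_k,n_k$. Each $F_k$ has compact support and bounded reciprocal hazard function, so $J(F_k)<\infty$.

For fixed $n_k$, the strict inequality in step 1 persists for populations close enough to $F_k$ in both total variation and $d_2$. Indeed, the samples can be coupled to agree with high probability, and then $B_{n_k}$ and $D_{n_k}$ change by at most the $d_2$ distance between the populations. We choose the $y_k$ increasing so rapidly that $(F_k)$ converges in both metrics to a law $F$ lying in all these neighbourhoods. Then $\rho_{n_k}\xrightarrow{p}1$ under $F$. This $F$ is a mixture of the laws of $Y,y_1Y,y_2Y,\dots$ with positive weights, so its density is as claimed.

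We may also require that $\omega(x)\ge2^kL_k^2$ for $x\ge y_k^{1/2}$, and that $\pi_k\le2^{-k}y_k^{-2}$. Considering separately $y_k^{1/2}\le x<y_k$ and $x<y_k^{1/2}$, we obtain for $x\ge2$

$$\mathbb P(|X|>x)\le\sum_{k:\,y_k>x}\pi_k\le x^{-4}\{\omega(x)\log x+1\}.\qquad\square$$

## 4 Concluding remarks

Under (B2), no other estimator avoids an error of the order of $D_n$, if it must also work for truncations of $F$. Let $F_{n,1}$ be the law of $X^{[n^{1/2}]}$. We saw that $D_n=O_p(\tau_n)$, so (2.6) and (A.2) below give

$$B_n/\tau_n\xrightarrow{p}1,\qquad d_2\big(H_n(F),H_n(F_{n,1})\big)\sim\tau_n.$$

Samples of size $n$ from $F$ and $F_{n,1}$ can be coupled to agree with probability tending to one. The triangle inequality therefore shows that, for any estimator $\tilde H_n$ and any $c<1/2$,

$$\liminf_{n\to\infty}\ \max_{G\in\{F,F_{n,1}\}}\mathbb P_G\big\{d_2(\tilde H_n,H_n(G))>c\tau_n\big\}\ge\tfrac12.$$

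In this two-point sense, the bootstrap is within a factor of two of the best possible.

Theorem 4 describes $B_n$ only up to $o_p(D_n)$. This determines the behaviour of the ratio, but it does not give the exact order of $B_n$ when $\rho_n\to0$. Our arguments also rely on quantile functions, and we make no claim about multivariate means.

## A Appendix

The following lemma improves (1.1) in the presence of a Gaussian component. Its proof starts from the one-dimensional form of the dynamic bound of Benamou and Brenier (2000). The reduction to the conditional expectation of one summand given the sum is familiar from work on maximal correlation (Dembo, Kagan and Shepp, 2001).

**Lemma 8.** *Let $U_1,\dots,U_n$ be uniform on $(0,1)$ and $Z$ standard normal, all independent, and let $\gamma,b>0$. Let $Y_0,Y_1$ be measurable functions on $(0,1)$ which vanish on a common set of measure at least $1/2$ and satisfy $|Y_j|\le b\gamma n^{1/2}$. Put*

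$$S_j=\gamma Z+n^{-1/2}\sum_{i=1}^n\{Y_j(U_i)-\mathbb EY_j(U_i)\}. \tag{A.1}$$

*Then*

$$d_2(S_0,S_1)\le2^{1/2}e^{b^2/2}\gamma^{-1}\max(\|Y_0\|,\|Y_1\|)\,\|Y_1-Y_0\|.$$

*Proof.* Define $Y_\theta$ and $S_\theta$ for $\theta\in[0,1]$ by linear interpolation. Write $T=S_1-S_0=n^{-1/2}\sum_i\Delta_i$, where $\Delta_i$ is $(Y_1-Y_0)(U_i)$ minus its mean. The distribution function $G_\theta(x)$ of $S_\theta$ is smooth in $(\theta,x)$, has a positive density, and satisfies

$$\partial_\theta G_\theta(x)=-\mathbb E(T\mid S_\theta=x)\,\partial_xG_\theta(x).$$

Hence $\partial_\theta G_\theta^{-1}(p)=\mathbb E\{T\mid S_\theta=G_\theta^{-1}(p)\}$. By Minkowski's inequality and exchangeability,

$$d_2(S_0,S_1)\le\int_0^1\|\mathbb E(T\mid S_\theta)\|\,d\theta=n^{1/2}\int_0^1\|\mathbb E(\Delta_1\mid S_\theta)\|\,d\theta.$$

Let $W=Y_\theta(U_1)/(\gamma n^{1/2})$. The variable $S_\theta-\gamma(Z+W)$ is independent of $(Z,U_1)$, so $\|\mathbb E(\Delta_1\mid S_\theta)\|\le\|\mathbb E(\Delta_1\mid Z+W)\|$. As $\mathbb P(W=0)\ge1/2$, the density of $Z+W$ is at least half the standard normal density $\varphi$. Using $\mathbb E\Delta_1=0$ and Cauchy–Schwarz,

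$$\|\mathbb E(\Delta_1\mid Z+W)\|^2\le2\int\frac{\big(\mathbb E[\Delta_1\{\varphi(z-W)-\varphi(z)\}]\big)^2}{\varphi(z)}\,dz\le2\|\Delta_1\|^2\,\mathbb E(e^{W^2}-1).$$

Finally, $\mathbb E(e^{W^2}-1)\le e^{b^2}\|Y_\theta\|^2/(\gamma^2n)$, and the lemma follows. □

*Proof of Theorem 4.* For $K\ge1$, let $F_{n,K}$ be the law of $X^{[Kn^{1/2}]}$.

1\. *The bootstrap estimates the law of the truncated sum.* We show that, for each fixed $K$,

$$d_2\big(H_n(\hat F_n),H_n(F_{n,K})\big)=o_p(D_n). \tag{A.2}$$

We use the following theorem of Rio (2009). If $\zeta_1,\dots,\zeta_m$ are independent and identically distributed with mean zero and variance $s^2>0$, then

$$d_2\Big(\sum_i\zeta_i,\,N(0,ms^2)\Big)\le C(\mathbb E\zeta_1^4)^{1/2}/s,$$

where $C$ is absolute. In particular, if $|\zeta_1|\le L$, the distance is at most $CL$, and this remains true when $s=0$.

Let $Q_0=Q^{[Kn^{1/2}]}$, $Q_1=\hat Q$ and $A=[\eta,1-\eta]$, with $0<\eta<1/4$. For $U$ uniform on $(0,1)$, let $m_j$ and $s_j^2$ be the mean and variance of $Q_j(U)$ given the sample and $U\in A$. For large $n$ we have $Q_0=Q$ on $A$, so $m_0$ and $s_0$ do not depend on $n$. Take $\eta$ small enough that $|m_0|\le1$ and $\gamma^2:=(1-2\eta)s_0^2\ge1/2$.

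There is $L=L(\eta)$ such that, with probability tending to one, $|Q_0|,|Q_1|\le L$ on $A$ and $M_n\le n^{1/2}$. We work on this event. Since $\int_A|Q_1-Q_0|\le\int_{-L}^L|\hat F_n-F|$,

$$|m_1-m_0|+|s_1-s_0|=O_p(n^{-1/2}). \tag{A.3}$$

Condition on the sample, and let $\tilde Q_j$ equal $m_j$ on $A$ and $Q_j$ elsewhere. The two laws in (A.2) are those of

$$n^{-1/2}\sum_{i:\,U_i\in A}\{Q_j(U_i)-m_j\}+n^{-1/2}\sum_{i=1}^n\{\tilde Q_j(U_i)-\mathbb E\tilde Q_j(U_i)\},\qquad j=0,1.$$

Let $N_A$ count the $U_i$ in $A$. The second sum is fixed once we know which $U_i$ lie in $A$ and the values of the others. Conditionally on this information, Rio's theorem lets us replace the first term by $s_j(N_A/n)^{1/2}Z$, with $Z$ an independent standard normal, at a cost in $d_2$ of at most $CLn^{-1/2}$.

By (A.3) and the binomial variance formula, replacing this term by $\gamma Z$ costs a further $O_p(n^{-1/2})$. So does replacing $m_j$ by $m_0$ in $\tilde Q_j$. We arrive at the variables (A.1), with $Y_j=(Q_j-m_0)\mathbb 1_{A^c}$.

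Now $|Y_j|\le(K+1)n^{1/2}$. Truncation is 1-Lipschitz and leaves $\hat Q$ unchanged, so $\|Y_1-Y_0\|\le D_n$. Also $\|Y_j\|\le\epsilon_\eta+D_n$, where $\epsilon_\eta=\|(|Q|+1)\mathbb 1_{A^c}\|$. By Lemma 8, the left-hand side of (A.2) is at most

$$C_K(\epsilon_\eta+D_n)D_n+O_p(n^{-1/2}),$$

where $C_K$ does not depend on $\eta$. We have $D_n\xrightarrow{p}0$ by Lemma 5(i), and $n^{-1/2}=o_p(D_n)$ by Lemma 3. Since $\epsilon_\eta\to0$ as $\eta\to0$, (A.2) follows.

If $X$ is bounded, then $F_{n,1}=F$ and $\tau_n=0$ for large $n$, and the theorem is proved. From now on we suppose that $v=v_n>0$ and that $n$ is large. The constants $C$ below are absolute.

2\. *Quantiles of the truncated sum.* For $K\ge2$, let

$$S=n^{-1/2}\sum_iX_i,\qquad S'=n^{-1/2}\sum_iX_i^{[Kn^{1/2}]},$$

with quantile functions $q$ and $q'$ (primes do not denote derivatives here). Then $|\mathbb ES'|\le v$ and $\mathbb P(S\ne S')\le v/K^2$. We claim that

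$$q'(p)-q'(p/2)\le4K,\qquad q'(1-p/2)-q'(1-p)\le4K,\qquad0<p\le\tfrac34. \tag{A.4}$$

We use the stopping argument of Hoffmann-Jørgensen (1974). The sum $\tilde S=S'-\mathbb ES'$ has variance at most one, and its centred summands are bounded by $2K$. For $x\ge0$, let $E$ be the event that some partial sum exceeds $x$. The first one to do so is at most $x+2K$. Chebyshev's inequality for the remaining summands gives

$$\mathbb P(\tilde S>x+2K+2)\le\tfrac14\mathbb P(E),\qquad\mathbb P(\tilde S>x-2)\ge\tfrac34\mathbb P(E).$$

Hence $\mathbb P(\tilde S>x+4K)\le\frac13\mathbb P(\tilde S>x)$ for $x\ge-2$, and likewise for $-\tilde S$. For $p\le3/4$, the $(1-p)$-quantile of $\tilde S$ is at least $-2$ and its $p$-quantile is at most $2$. This proves (A.4).

If $\mathbb P(Y\ne S')\le\delta$, the quantile function $q_Y$ of $Y$ satisfies $q'(p-\delta)\le q_Y(p)\le q'(p+\delta)$. Thus (A.4) implies

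$$|q_Y(p)-q'(p)|\le4K\qquad\text{whenever }\min(p,1-p)\ge2\delta. \tag{A.5}$$

Let $I=n^{-1/2}I_n=[q(v),q(1-v)]$. Since $v\to0$, the central limit theorem shows that $I$ eventually contains any fixed bounded interval. In particular, $\tau_n^2\le v$. On the other hand, $|q'(1/2)|\le3$, so (A.4) and (A.5) with $K=2$ show that the endpoints of $I$ are $O(|\log v|)$. Therefore $\operatorname{dist}(x,I_n)\ge\{1-o(1)\}|x|$ uniformly over $|x|>n^{1/2}\log^2v$, which proves (2.7).

3\. *Separating the large summands.* Fix an integer $k\ge2$. By the pigeonhole principle, some $K=K(n)$ in the finite set $\{k^{2^j}:0\le j<k\}$ satisfies

$$V(Kn^{1/2})-V(K^2n^{1/2})\le v/k.$$

Use this $K$ in $S'$. Call $X_i$ *large* if $|X_i|>K^2n^{1/2}$, and let $N$ be the number of large summands. Let $S''$ be obtained from $S'$ by restoring the large summands to their original values, and let $q''$ be its quantile function. Then

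$$\|S-S''\|\le(v/k)^{1/2}+v,\qquad\mathbb EN\le v/K^4,\qquad\mathbb E|S''-S'|\le v/K^2. \tag{A.6}$$

Put $u=v/K^3$ and $I^*=[q'(u),q'(1-u)]$. Let $P$ be the projection onto $I^*$, and let $e^*(x)=x-P(x)$. Applying (A.4) on the dyadic subintervals of $(0,u)$ and of its reflection gives

$$\|e^*(S')\|^2\le CK^2u=Cv/K. \tag{A.7}$$

Since $\mathbb P(S''\ne S')\le u/2$, (A.5) gives $|P(q'')-P(q')|\le4K$ on $[u,1-u]$. The same bound holds outside this range, by monotonicity and because $P(q')$ there equals an endpoint of $I^*$. The quantile coupling also minimises the $L_1$ distance, so

$$\|P(q'')-P(q')\|^2\le4K\int_0^1|q''-q'|\,dp\le4K\,\mathbb E|S''-S'|\le4v/K.$$

Writing $q''-q'=e^*(q'')-e^*(q')+P(q'')-P(q')$, we conclude that

$$\big|d_2(S'',S')-\|e^*(S'')\|\big|\le C(v/K)^{1/2}. \tag{A.8}$$

4\. *Reduction to a single large summand.* Let $\xi_i=n^{-1/2}X_i\mathbb 1_{\{X_i\text{ large}\}}$ and $\Xi=\sum_i\xi_i$. Given the set of large indices, $S''-\Xi$ is a sum of at most $n$ independent terms. Each has second moment at most $2/n$ and mean at most $2v/n$ in absolute value. Hence $\|(S''-\Xi)\mathbb 1_{\{N\ge1\}}\|^2\le C\,\mathbb EN$.

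By (A.4) and (A.5), the endpoints of $I^*$ are within $CK\log K$ of those of $I$. As $K$ is bounded, both intervals contain zero for large $n$. Let $e(x)$ be $x$ minus its projection onto $I$, so that $|e-e^*|\le CK\log K$. On $\{N=0\}$ we have $S''=S'$ and $e(\Xi)=0$. Thus, by (A.6) and (A.7),

$$\|e^*(S'')-e(\Xi)\|\le\|e^*(S')\|+C(K\log K)(\mathbb EN)^{1/2}\le C(v/K)^{1/2}. \tag{A.9}$$

Finally, $\tau_n^2=\mathbb E\sum_ie(\xi_i)^2$. The variables $e(\Xi)^2$ and $\sum_ie(\xi_i)^2$ agree when $N\le1$, and both lie between $0$ and $N\sum_i\xi_i^2$. By independence,

$$\big|\,\|e(\Xi)\|^2-\tau_n^2\big|\le2\,\mathbb E\Big\{(N-1)\sum_i\xi_i^2\Big\}\le2v\,\mathbb EN\le2v^2. \tag{A.10}$$

5\. *Completion of the argument.* Recall that $K\ge k$, $|\mathbb ES'|\le v$ and $v\to0$. Combining (A.6) and (A.8)–(A.10), we have for all large $n$

$$\big|d_2\big(H_n(F),H_n(F_{n,K})\big)-\tau_n\big|\le C(v_n/k)^{1/2}.$$

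For fixed $k$, the sequence $K(n)$ takes finitely many values, so (A.2) holds with $K=K(n)$. Together with (2.3), this gives

$$|B_n-\tau_n|\le\{Ck^{-1/2}+o_p(1)\}D_n.$$

Since $k$ is arbitrary, (2.6) follows. □
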